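\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage,float,parskip}
\usepackage[mathscr]{eucal}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tensor}[1]{\bm{\mathscr{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\textnormal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\textnormal{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vectorize}{vec}
\DeclareMathOperator{\ind}{ind}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Constant-Factor Approximation for L2-Regularized\\
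Tucker Decomposition with Unconstrained Core Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tucker decompositions are often fit by minimizing the squared error plus an L2
penalty on the core tensor and the factor matrices. Leverage score sampling
quickly approximates each step of alternating least squares for this loss, but
it does not bound how far the final loss is from the global minimum. We give a
deterministic algorithm that comes within a factor of $34$ of the global
minimum when the core shape is unconstrained. This holds for every fully
observed tensor, every order $N$, and every regularization strength
$\lambda>0$. If the core shape is prescribed, the factor is $N+34$. The
algorithm reweights entries by their ridge leverage scores and takes
$\tilde O(N^2)$ iterations, each with the arithmetic cost of one higher-order
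SVD. With unconstrained shape, it can also come within a factor of
$1+\varepsilon$ of the optimum for a loss whose factor penalty is
$33/\varepsilon$ times larger. Finally, we prove two limits. For every
sufficiently large fixed order there is no polynomial-time approximation scheme
unless $\mathrm{P}=\mathrm{NP}$. If arbitrary entries may be missing, then at
order three no constant factor is achievable in polynomial time unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

The Tucker decomposition is one of the basic models for multiway data. It
approximates a tensor $\tensor{X}\in\R^{I_1\times\cdots\times I_N}$ by the
product of a core tensor $\tensor{G}$ with one factor matrix $\mat{A}^{(n)}$
for each mode. To limit overfitting, it is common to penalize the squares of
all these parameters. This gives the loss function
\begin{equation}
\label{eqn:loss}
  L=\norm*{\tensor{X}-\tensor{G}\times_1\mat{A}^{(1)}\times_2\cdots
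  \times_N\mat{A}^{(N)}}_\F^2
  +\lambda\Big(\norm{\tensor{G}}_\F^2+\sum_{n=1}^N\norm{\mat{A}^{(n)}}_\F^2\Big).
\end{equation}
For a product of two matrices, the analogous penalty is the nuclear norm, and
the problem without a rank constraint is convex \citep{srebro}. For Tucker
decompositions, the least penalty needed to represent a tensor is homogeneous
of degree $2/(N+1)$ in that tensor. The problem therefore stays nonconvex
however large the core is allowed to be.

The usual way to minimize \eqref{eqn:loss} is alternating least squares (ALS).
\citet{fgf21} used the ridge leverage scores of Kronecker products to
approximate its core update in sublinear time, and \citet{ffg22} accelerated
all of its steps. These results compare a sampled step with an exact step, and
exact steps need not lead anywhere good. For example, the zero decomposition is
always a fixed point of ALS and a strict local minimum, and its loss can exceed
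the optimum by any factor. For $\lambda=0$, the higher-order SVD (HOSVD)
supplies a starting point within a factor of $N$ of the optimum \citep{hosvd}.
For $\lambda>0$ and $N\ge3$, we know of no earlier polynomial-time algorithm
whose ratio is bounded by any function of $N$. The HOSVD does not give one: its
singular vectors can lose a factor polynomial in the side length, even with the
best truncation, column scaling, and core (Proposition~\ref{prop:hosvd}).

We show that \eqref{eqn:loss} can be approximated globally, with no assumption
on the entries of $\tensor{X}$. When the penalty alone controls the size of the
model, the ratio is an absolute constant.

\subsection{Our Contributions}

The first three results concern fully observed tensors. Running times count
exact arithmetic operations, as described in Section~\ref{sec:prelim}.

\begin{enumerate}
\item Our main result is a deterministic $34$-approximation algorithm for
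  \eqref{eqn:loss} with unconstrained core shape, for all $N$ and all
  $\lambda>0$ (Theorem~\ref{thm:main}). More generally, for $0<\varepsilon\le33$
  it finds a decomposition whose loss is at most $1+\varepsilon$ times that of
  any competitor who pays $33\lambda/\varepsilon$ in place of $\lambda$ on the
  factor matrices. The running time is that of $\tilde O(N^2/\varepsilon^2)$
  HOSVD computations.

\item The proof rests on a certificate of global near-optimality
  (Theorem~\ref{thm:certificate}). It applies when the squared singular values
  of each factor matrix differ by powers of two. To check it, we weight each
  squared entry of the rotated tensor by one minus its ridge leverage score and
  solve one eigenvalue problem per mode.

\item If the core shape is prescribed, we obtain an $(N+34)$-approximation with
  exactly that shape (Corollary~\ref{cor:shape}). This is within an additive
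  constant of the HOSVD guarantee for $\lambda=0$. With unconstrained shape,
  the algorithm also runs in time polynomial in $N$ on sparse tensors and
  tensor trains (Corollary~\ref{cor:implicit}).

\item There is a constant $\delta>0$ such that a $(1+\delta)$-approximation is
  NP-hard at every sufficiently large fixed order, even with unconstrained
  shape (Theorem~\ref{thm:hard}). If arbitrary entries may be missing, then
  order three admits no constant-factor approximation unless
  $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:missing}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Tucker Decomposition.}
The closest works are \citet{fgf21} and \citet{ffg22}, which study the loss
\eqref{eqn:loss} one ALS step at a time. \citet{completion} extend sampled ALS
steps to tensors with missing entries. The global approximation guarantees that
we know of are for $\lambda=0$. The HOSVD factor of $N$ is tight for that
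algorithm and its standard refinements \citep{tight}, and improving it in
polynomial time is posed as an open problem by \citet{simons}. \citet{swz} and
\citet{mwz} give $(1+\varepsilon)$-approximations that either enlarge the rank
or take time exponential in it. \citet{shapes} choose the core shape under a
storage budget. \citet{frandsen} prove that, with a different regularizer, all
local minima are global if the input has an exact decomposition of the given
shape.

\paragraph{L2 Regularization.}
For $N=2$, the penalty in \eqref{eqn:loss} corresponds to the Schatten-$2/3$
quasi-norm \citep{shang}, and the problem reduces to an SVD. \citet{cohen}
study how scale invariance balances such penalties and give algorithms that
converge to stationary points. Another approach replaces the penalty by a
convex one built from the nuclear norms of the unfoldings \citep{tomioka},
which changes the problem.

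\paragraph{Techniques.}
Ridge leverage scores are due to \citet{alaoui}, and we use their formula for
Kronecker products from \citet[Lemma~4.1]{fgf21}. Doubling the weight of
whatever is poorly served is a classical idea
\citep{littlestone,clarkson,bg}. Here the weights sit on subspaces that change
over time, and the competitor's subspaces need not be aligned with ours.
Lemma~\ref{lem:domination} resolves this difficulty. Our result on missing data
follows the link between tensor completion and parity equations in
\citet{barak}, and it uses the standard Gaussian proof of the little
Grothendieck inequality.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation and Terminology.}
The input is a tensor $\tensor{X}\in\R^{I_1\times\cdots\times I_N}$ with
$N\ge2$. We write $\mat{x}=\vectorize(\tensor{X})$, $I=\prod_nI_n$, and
$D=\sum_nI_n$. Entries are indexed by $\mat{i}=(i_1,\dots,i_N)$. The unfolding
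$\mat{X}_{(n)}$ has the mode-$n$ fibers of $\tensor{X}$ as its columns, and
$\tensor{X}\times_n\mat{A}$ applies $\mat{A}$ to each of these fibers.

\paragraph{Linear Algebra.}
We write $\mat{A}\preceq\mat{B}$ if $\mat{B}-\mat{A}$ is positive semidefinite
(PSD). Kronecker products of PSD matrices preserve this order, and inversion of
positive definite matrices reverses it. All projectors are orthogonal. As is
customary for the HOSVD, we assume exact real arithmetic, including roots, and
charge $O(d^3)$ operations to diagonalize a symmetric $d\times d$ matrix. A
full HOSVD then takes $O(ID+\sum_nI_n^3)$ operations. The notation $\tilde O$
hides factors polylogarithmic in $D$, $2+1/\varepsilon$, and $2+\kappa$, where
$\kappa=\norm{\tensor{X}}_\F^2/\lambda^{1+1/N}$.

\paragraph{Tucker Decomposition.}
A decomposition of \emph{core shape} $(R_1,\dots,R_N)$ consists of a core
$\tensor{G}\in\R^{R_1\times\cdots\times R_N}$ and factors
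$\mat{A}^{(n)}\in\R^{I_n\times R_n}$. It represents the tensor
$\widehat{\tensor{X}}$ with
$\vectorize(\widehat{\tensor{X}})=\mat{K}\vectorize(\tensor{G})$, where
$\mat{K}=\mat{A}^{(1)}\otimes\cdots\otimes\mat{A}^{(N)}$. Let $\OPT$ be the
minimum of \eqref{eqn:loss} over decompositions of all shapes.

Let $s=\lambda^{1/(2N)}$. Dividing $\tensor{X}$ by $s^{N+1}$, dividing the core
and factors by $s$, and replacing $\lambda$ by $1$ divides each term of
\eqref{eqn:loss} by $s^{2N+2}$. We therefore take $\lambda=1$ wherever it does
not appear explicitly. In this case $\kappa=\norm{\mat{x}}_2^2$.

\paragraph{Ridge Leverage Scores.}
The ridge leverage scores of $\mat{K}$ are the diagonal entries of
$\mat{K}(\mat{K}^\intercal\mat{K}+\mat{I})^{-1}\mat{K}^\intercal
=\mat{I}-(\mat{I}+\mat{K}\mat{K}^\intercal)^{-1}$. The normal equations give
the optimal value of ridge regression as
\begin{equation}
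\label{eqn:ridge}
  \min_{\mat{g}}\ \norm{\mat{K}\mat{g}-\mat{x}}_2^2+\norm{\mat{g}}_2^2
  =\mat{x}^\intercal(\mat{I}+\mat{K}\mat{K}^\intercal)^{-1}\mat{x}.
\end{equation}

\section{Certifying Near-Optimality by Ridge Leverage Scores}
\label{sec:certificate}

We first eliminate the core tensor. For a tuple
$\cP=(\mat{P}^{(1)},\dots,\mat{P}^{(N)})$ of PSD matrices
$\mat{P}^{(n)}\in\R^{I_n\times I_n}$, let
$\mat{P}_\otimes=\mat{P}^{(1)}\otimes\cdots\otimes\mat{P}^{(N)}$ and define
\[
  F(\cP)=\mat{x}^\intercal(\mat{I}+\mat{P}_\otimes)^{-1}\mat{x},\qquad
  T(\cP)=\sum_{n=1}^N\tr\mat{P}^{(n)},\qquad
  L(\cP)=F(\cP)+T(\cP).
\]
Let the columns of $\mat{U}^{(n)}$ be any orthonormal eigenbasis of
$\mat{P}^{(n)}$, with eigenvalues $p^{(n)}_a$. We write $\tilde x_{\mat{i}}$
for the entries of $\tensor{X}$ in these bases and
$k_{\mat{i}}=\prod_np^{(n)}_{i_n}$ for the eigenvalues of $\mat{P}_\otimes$.
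Then
\begin{equation}
\label{eqn:diagonal}
  F(\cP)=\sum_{\mat{i}}\frac{\tilde x_{\mat{i}}^2}{1+k_{\mat{i}}}.
\end{equation}

\begin{lemma}
\label{lem:reformulation}
Every decomposition with $\mat{A}^{(n)}\mat{A}^{(n)\intercal}=\mat{P}^{(n)}$
for all $n$ satisfies $\sum_n\norm{\mat{A}^{(n)}}_\F^2=T(\cP)$ and
$\norm{\tensor{X}-\widehat{\tensor{X}}}_\F^2+\norm{\tensor{G}}_\F^2\ge F(\cP)$.
Equality holds for
\begin{equation}
\label{eqn:output}
  \mat{A}^{(n)}=\mat{U}^{(n)}\operatorname{diag}\big(p^{(n)}\big)^{1/2},\qquad
  g_{\mat{i}}=\frac{\sqrt{k_{\mat{i}}}}{1+k_{\mat{i}}}\,\tilde x_{\mat{i}}.
\end{equation}
Hence $\OPT=\min_\cP L(\cP)$. Moreover, $\OPT\ge\min\{\norm{\mat{x}}_2^2,N\}$.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eqn:ridge}, and substituting
\eqref{eqn:output} gives \eqref{eqn:diagonal}. For the last claim, let
$t=T(\cP)/N$. By the AM--GM inequality, every $k_{\mat{i}}\le t^N$. Thus
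$L(\cP)\ge\norm{\mat{x}}_2^2/(1+t^N)+Nt$, and $1/(1+t^N)+t\ge1$ for all
$t\ge0$.
\end{proof}

In these bases, row $\mat{i}$ of $\mat{K}$ has ridge leverage score
$k_{\mat{i}}/(1+k_{\mat{i}})$. Equation~\eqref{eqn:diagonal} therefore charges
each squared entry one minus its score. An entry is fit well when a
\emph{product} of $N$ eigenvalues is large, so the right weight for a direction
in one mode depends on the directions it is paired with in the others. The
singular values of one unfolding do not record this information.

\begin{proposition}
\label{prop:hosvd}
For infinitely many $m$, there is a third-order tensor with sides at most $2m$
such that $\mat{X}_{(1)}\mat{X}_{(1)}^\intercal$ has distinct eigenvalues and
the following holds. Every decomposition in which
$\mat{A}^{(1)}\mat{A}^{(1)\intercal}$ is diagonal in the eigenbasis of
$\mat{X}_{(1)}\mat{X}_{(1)}^\intercal$ has loss $\Omega(m^{1/6})\cdot\OPT$.
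\end{proposition}

The bases and the weights must therefore be chosen together. We do this by
restricting the eigenvalues to a geometric grid. Directions of similar weight
then share an eigenspace, inside which the basis can be rotated for free.

\begin{definition}
A positive definite matrix is \emph{graded} if the ratio of any two of its
eigenvalues is an integer power of two. A tuple is graded if all of its
matrices are.
\end{definition}

The next lemma compares a graded matrix with an arbitrary competitor. It says
that we can overtake the competitor by repeatedly doubling eigenvalues, without
leaving our own eigenspaces. If each doubling is priced at the initial
eigenvalue, then the total price is within a constant of the competitor's trace.

\begin{lemma}
\label{lem:domination}
Let $\mat{P}$ be graded, and let $\mat{P}_*$ be a PSD matrix of the same size.
There is a symmetric matrix $\mat{Q}$ that commutes with $\mat{P}$, has
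nonnegative integer eigenvalues, and satisfies
\[
  \mat{P}_*\preceq\tfrac12\,\mat{P}\,2^{\mat{Q}}
  \qquad\text{and}\qquad
  \tr(\mat{P}\mat{Q})\le16\tr\mat{P}_*.
\]
\end{lemma}

Now we measure whether some direction carries more of the loss than its weight
justifies.

\begin{definition}
\label{def:surplus}
Fix a graded tuple $\cP$ and a price $\mu>0$. Define the reweighted tensor
$\tensor{Z}$ by
$\vectorize(\tensor{Z})=(\mat{I}+\mat{P}_\otimes)^{-1/2}\mat{x}$, and let
\[
  \mat{M}^{(n)}=\mat{Z}_{(n)}\mat{Z}_{(n)}^\intercal,\qquad
  \mat{C}^{(n)}=\sum_{\mat{E}}\mat{E}\big(\mat{M}^{(n)}-2\mu\mat{P}^{(n)}\big)\mat{E},
\]
where $\mat{E}$ ranges over the projectors onto the eigenspaces of
$\mat{P}^{(n)}$. The \emph{surplus} $\gamma_n$ is the sum of the positive
eigenvalues of $\mat{C}^{(n)}$. Let $\mat{\Pi}^{(n)}$ project onto the span of
the corresponding eigenvectors.
\end{definition}

The matrices $\mat{C}^{(n)}$ and $\mat{\Pi}^{(n)}$ commute with
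$\mat{P}^{(n)}$. Although the surpluses depend only on the current point, they
bound its suboptimality against every other point.

\begin{theorem}
\label{thm:certificate}
For every graded tuple $\cP$, every $\mu>0$, and every PSD tuple $\cP_*$,
\[
  F(\cP)\le F(\cP_*)+\frac{32\mu}{N}\,T(\cP_*)+\sum_{n=1}^N\gamma_n.
\]
\end{theorem}

The factor $1/N$ is what makes our ratio independent of the order. It comes
from the $\frac12$ in Lemma~\ref{lem:domination}, which costs a constant in
each trace but gives a margin of $2^N$ in the Kronecker product. An entry that
receives fewer than $N$ doublings in total is already fit well enough. Every
other entry is counted at least $N$ times among the doubled directions.
Appendix~\ref{app:certificate} contains the remaining proofs for this section.

\section{Approximate Regularized Tucker Decomposition}
\label{sec:algorithm}

Our algorithm searches for a graded tuple that has small surpluses and whose
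penalty $T$ is not much larger than a fixed multiple of $F$. If a surplus is
large, it doubles the weights of the directions responsible. If the penalty is
large, it shrinks one factor.

\begin{algorithm}[H]
\caption{Regularized Tucker decomposition by ridge leverage score reweighting.}
\label{alg:main}
\begin{algorithmic}[1]
\Function{ReweightedTucker}{$\tensor{X}$, $\lambda$, $\varepsilon$}
  \State Rescale so that $\lambda=1$; \textbf{if} $\norm{\mat{x}}_2^2\le N$
    \textbf{then return} the zero decomposition
  \State Set $\alpha\gets32\varepsilon/33$,\; $\mu\gets N/\alpha$,\;
    $\eta\gets\varepsilon/(100(1+\varepsilon)^2)$,\; $\tau\gets\eta^2/(2D)$
  \State Initialize $\mat{P}^{(n)}\gets\tau\mat{I}$ for $n=1$ to $N$
  \Loop
    \State Compute $F$, $T$, $L$, and all $\gamma_n$ and $\mat{\Pi}^{(n)}$
      for the current tuple
    \If{$\gamma_n>\eta L/N$ for some $n$}
      \State Set $\mat{P}^{(n)}\gets\mat{P}^{(n)}(\mat{I}+\mat{\Pi}^{(n)})$
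        for one such $n$ \Comment{doubling step}
    \ElsIf{$T>\alpha F/(1-\eta)+\eta L$}
      \State Multiply a matrix $\mat{P}^{(n)}$ of largest trace by $1-\eta$
        \Comment{shrinking step}
      \State Double each of its eigenvalues that is now below $\tau$
    \Else
      \State \textbf{return} the decomposition \eqref{eqn:output}, with the
        rescaling undone
    \EndIf
  \EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

These steps need not decrease $L$. They do decrease the potential
\[
  \Phi(\cP)=\sum_{\mat{i}}\tilde x_{\mat{i}}^2\ln\Big(1+\frac1{k_{\mat{i}}}\Big)+\mu T(\cP)
  =\mat{x}^\intercal\ln\big(\mat{I}+\mat{P}_\otimes^{-1}\big)\mat{x}+\mu T(\cP),
\]
which charges each squared entry the negative logarithm of its ridge leverage
score. The loss $L$ hardly changes when a tiny $k_{\mat{i}}$ doubles, which is
why the origin traps local methods. The potential rewards such a doubling at
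every small scale.

\begin{lemma}
\label{lem:progress}
Let $0<\varepsilon\le33$. Throughout the loop in Algorithm~\ref{alg:main}, the
tuple $\cP$ is graded, each $\mat{P}^{(n)}\succeq\tau\mat{I}$, and
$L/32\le\Phi\le\Lambda L$, where $\Lambda=2+N\ln(1/\tau)+\mu$. Each doubling or
shrinking step decreases $\Phi$ by at least $\xi L$, where $L$ is evaluated
before the step and $\xi=\min\{\eta/(2N),\eta^2/(2\alpha)\}$.
\end{lemma}

Combining this lemma with Theorem~\ref{thm:certificate} gives our main result.

\begin{theorem}
\label{thm:main}
Let $\tensor{X}$ be a fully observed tensor of order $N$, let $\lambda>0$, and
let $0<\varepsilon\le33$. Algorithm~\ref{alg:main} returns a decomposition of
core shape $(I_1,\dots,I_N)$ whose loss \eqref{eqn:loss} is at most
\begin{equation}
\label{eqn:guarantee}
  (1+\varepsilon)\Big(\norm{\tensor{X}-\widehat{\tensor{X}}_*}_\F^2
  +\lambda\norm{\tensor{G}_*}_\F^2
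  +\frac{33\lambda}{\varepsilon}\sum_{n=1}^N\norm{\mat{A}_*^{(n)}}_\F^2\Big)
\end{equation}
for every decomposition $(\tensor{G}_*,\mat{A}_*^{(1)},\dots,\mat{A}_*^{(N)})$
of any shape. In particular, for $\varepsilon=33$ the loss is at most
$34\cdot\OPT$. The algorithm takes $\tilde O(N^2/\varepsilon^2)$ iterations of
$O(ID+\sum_nI_n^3)$ operations each.
\end{theorem}

Exact ALS never increases the loss. It therefore inherits this global guarantee
when it is started from the output of Algorithm~\ref{alg:main}. The proofs for
this section are in Appendix~\ref{app:algorithm}.

\subsection{Prescribed Core Shapes and Implicit Tensors}

Projecting the factor matrices cannot increase the penalty. This lets us handle
a rank constraint separately: we compute the truncated HOSVD and run
Algorithm~\ref{alg:main} on its core.

\begin{corollary}
\label{cor:shape}
In the setting of Theorem~\ref{thm:main}, let $R_n\le I_n$ be prescribed, let
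$R=\prod_nR_n$, and let $\Delta$ be the squared error of the HOSVD truncated to
shape $(R_1,\dots,R_N)$. We can find a decomposition of this shape whose loss
is at most $\Delta$ plus \eqref{eqn:guarantee}. This takes one truncated HOSVD
and $\tilde O(N^2\varepsilon^{-2}\sum_n(RR_n+R_n^3))+O(\sum_nI_nR_n^2)$ further
operations. For $\varepsilon=33$, the loss is at most $N+34$ times the minimum
of \eqref{eqn:loss} over decompositions of this shape.
\end{corollary}

A ratio independent of $N$ matters most when $N$ is large, and such tensors
cannot be stored densely. Grading helps here too, because $k_{\mat{i}}$ depends
only on a sum of $N$ small integers.

\begin{corollary}
\label{cor:implicit}
Suppose $\tensor{X}$ is given as a list of its $r$ nonzero entries, or as a
tensor train of bond dimension $r$. Then Algorithm~\ref{alg:main} can be run
with $\operatorname{poly}(N,D,r,1/\varepsilon,\log(2+\kappa))$ operations, with
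the core returned as a tensor train.
\end{corollary}

\section{Hardness of Approximation}
\label{sec:hardness}

The usual source of hardness for Tucker decomposition is the rank constraint,
so one might hope to compute $\OPT$ exactly once it is removed. The next result
shows that some constant loss is unavoidable.

\begin{theorem}
\label{thm:hard}
There are constants $\delta>0$ and $N_0$ such that, for every fixed $N\ge N_0$,
it is NP-hard to approximate $\OPT$ within a factor of $1+\delta$ for fully
observed rational tensors of order $N$ and $\lambda=1$.
\end{theorem}

The reduction has one nonzero entry for each vertex and each edge of a graph.
Two entries are cheaper to fit together if they share indices in some modes.
These savings multiply, so an edge saves less from its second endpoint than
from its first. We use this small conflict to encode independent sets.

\subsection{Missing Data}

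\citet{fgf21} also consider tensors with missing entries, for which the squared
error in \eqref{eqn:loss} is summed only over a given set $\Omega$ of observed
entries. The diagonal formula \eqref{eqn:diagonal} fails in this setting, and
no other method can recover our guarantee for arbitrary $\Omega$.

\begin{theorem}
\label{thm:missing}
Let $N=3$, and let $\Omega$ and $\lambda>0$ be part of the input. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm
approximates the minimum regularized loss on $\Omega$ within any constant
factor. This holds whether the core shape is prescribed or unconstrained.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:hardness}.

\section{Conclusion}

Ridge leverage scores were introduced to Tucker decomposition to speed up
single steps of ALS. We have shown that they also lead to a global guarantee.
For fully observed tensors, the L2-regularized loss can be approximated within
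$34$ if the core shape is unconstrained and within $N+34$ if it is prescribed.
We have not optimized the constants or tested the algorithm in experiments. The
best possible constant remains open, as does the existence of an approximation
scheme for unconstrained shapes at small orders such as $N=3$.

\appendix

\section{Missing Analysis from Section~\ref{sec:certificate}}
\label{app:certificate}

\subsection{The Certificate}

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
Scaling both matrices by the same number, we may assume that
$\mat{P}=\sum_{j\in\mathbb{Z}}2^j\mat{E}_j$, where the $\mat{E}_j$ are the
spectral projectors and all but finitely many are zero. Write
$\mat{P}_*=\sum_a\sigma_a\mat{u}_a\mat{u}_a^\intercal$ with $\sigma_a>0$ and
orthonormal $\mat{u}_a$. Let $h_a$ be the integer with
$4\sigma_a\le2^{h_a}<8\sigma_a$. Define the subspaces
\[
  W_h=\operatorname{span}\{\mat{u}_a:h_a>h\},\qquad
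  V_{j,-1}=\operatorname{range}(\mat{E}_j),\qquad
  V_{j,q}=\mat{E}_jW_{j+q}\quad(q\ge0).
\]
For each $j$, the chain $V_{j,-1}\supseteq V_{j,0}\supseteq V_{j,1}\supseteq\cdots$
eventually reaches zero. Let $\mat{Q}$ be the sum of the projectors onto
$V_{j,q}$ over all $j$ and all $q\ge0$. The spaces
$V_{j,q-1}\cap V_{j,q}^\perp$, for $q\ge0$, form an orthogonal decomposition of
the whole space. On each of them, $\mat{P}$ acts as $2^j$ and $\mat{Q}$ acts as
$q$. Hence $\mat{Q}$ commutes with $\mat{P}$ and has nonnegative integer
eigenvalues.

Since $\dim V_{j,q}\le|\{a:h_a>j+q\}|$, we have
\[
  \tr(\mat{P}\mat{Q})=\sum_j\sum_{q\ge0}2^j\dim V_{j,q}
  \le\sum_a\sum_{q\ge0}\ \sum_{j<h_a-q}2^j
  =\sum_a2^{h_a+1}\le16\tr\mat{P}_*.
\]

For the remaining claim, let $\mat{P}'=\frac12\mat{P}2^{\mat{Q}}$. Then
$\mat{P}'=\sum_h2^{h-1}\mat{E}'_h$, where $\mat{E}'_h$ projects onto the sum of
the spaces $V_{j,q-1}\cap V_{j,q}^\perp$ with $j+q=h$. A vector in such a space
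is fixed by $\mat{E}_j$ and is orthogonal to $\mat{E}_jW_h$, so it is
orthogonal to $W_h$. Therefore $\mat{E}'_h\mat{u}_a=\mat{0}$ whenever $h_a>h$.
Let $\mat{B}$ have columns $\sqrt{\sigma_a}\,\mat{u}_a$. For every vector
$\mat{v}$,
\begin{align*}
  \norm{(\mat{P}')^{-1/2}\mat{B}\mat{v}}_2^2
  &=\sum_h2^{1-h}\norm[\Big]{\mat{E}'_h\sum_{a:\,h_a\le h}\sqrt{\sigma_a}\,v_a\mat{u}_a}_2^2\\
  &\le\sum_h2^{1-h}\sum_{a:\,h_a\le h}\sigma_av_a^2
  =\sum_a2^{2-h_a}\sigma_av_a^2\le\norm{\mat{v}}_2^2.
\end{align*}
Thus $(\mat{P}')^{-1/2}\mat{B}$ has spectral norm at most one, which means that
$\mat{P}_*=\mat{B}\mat{B}^\intercal\preceq\mat{P}'$.
\end{proof}

We use two identities that follow directly from Definition~\ref{def:surplus}.
Let $\mat{S}$ be symmetric and commute with $\mat{P}^{(n)}$. Choose the basis
$\mat{U}^{(n)}$ to diagonalize both, and let $s_a$ be the eigenvalues of
$\mat{S}$. Then
\begin{equation}
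\label{eqn:identities}
  \tr(\mat{M}^{(n)}\mat{S})=\sum_{\mat{i}}\frac{s_{i_n}\tilde x_{\mat{i}}^2}{1+k_{\mat{i}}},
  \qquad
  \tr(\mat{M}^{(n)}\mat{S})=2\mu\tr(\mat{P}^{(n)}\mat{S})+\tr(\mat{C}^{(n)}\mat{S}).
\end{equation}
The first holds because $\tensor{Z}$ has entries
$\tilde x_{\mat{i}}/\sqrt{1+k_{\mat{i}}}$ in these bases. The second holds
because $\mat{S}=\sum_{\mat{E}}\mat{E}\mat{S}\mat{E}$.

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Apply Lemma~\ref{lem:domination} to $\mat{P}^{(n)}$ and $\mat{P}_*^{(n)}$ to
obtain $\mat{Q}^{(n)}$. Let $\cP'$ be the tuple of matrices
$\frac12\mat{P}^{(n)}2^{\mat{Q}^{(n)}}$. It dominates $\cP_*$ in every mode, so
$F(\cP')\le F(\cP_*)$.

In each mode, choose a basis that diagonalizes $\mat{P}^{(n)}$ and
$\mat{Q}^{(n)}$. Let $q^{(n)}_a$ be the eigenvalues of $\mat{Q}^{(n)}$, and let
$\mat{S}^{(n)}$ be diagonal in this basis with eigenvalues
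$s^{(n)}_a=\min\{q^{(n)}_a,N\}$. Put $q_{\mat{i}}=\sum_nq^{(n)}_{i_n}$. The
eigenvalues of $\mat{P}'_\otimes$ are $2^{q_{\mat{i}}-N}k_{\mat{i}}$. For every
$\mat{i}$,
\[
  \frac1{1+k_{\mat{i}}}\le\frac1{1+2^{q_{\mat{i}}-N}k_{\mat{i}}}
  +\frac1N\sum_{n=1}^N\frac{s^{(n)}_{i_n}}{1+k_{\mat{i}}}.
\]
Indeed, if $q_{\mat{i}}<N$, then the first term on the right suffices.
Otherwise $\sum_ns^{(n)}_{i_n}\ge N$, and the second term suffices. Multiplying
by $\tilde x_{\mat{i}}^2$, summing, and using \eqref{eqn:identities} gives
\[
  F(\cP)\le F(\cP')+\frac1N\sum_{n=1}^N
  \Big(2\mu\tr(\mat{P}^{(n)}\mat{S}^{(n)})+\tr(\mat{C}^{(n)}\mat{S}^{(n)})\Big).
\]
We have $\tr(\mat{P}^{(n)}\mat{S}^{(n)})\le\tr(\mat{P}^{(n)}\mat{Q}^{(n)})
\le16\tr\mat{P}_*^{(n)}$. Since $\mat{0}\preceq\mat{S}^{(n)}\preceq N\mat{I}$,
we also have $\tr(\mat{C}^{(n)}\mat{S}^{(n)})\le N\gamma_n$. The theorem
follows.
\end{proof}

\subsection{A Lower Bound for the HOSVD Basis}

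\begin{proof}[Proof of Proposition~\ref{prop:hosvd}]
Let $d\ge4$ be a power of four, let $m=d^{3/2}$, and let $h$ be large. Define a
$d\times(m+d)\times(m+1)$ tensor with entries $h/\sqrt m$ at $(1,j,j)$ for
$1\le j\le m$, entries $h$ at $(a,m+a,m+1)$ for $2\le a\le d$, and zeros
elsewhere.

Let $t=\sqrt{hm}$. Choose diagonal matrices $\mat{P}^{(n)}$ that give weights
$(t,t/m,t/m)$ to the three indices of each entry in the first group, and
$(t/d,t/d,t)$ to those in the second group. Then $T\le6t$ and
$F\le h^2(m^2+d^3)/t^3=2t$. Hence $\OPT\le8t$.

Now take any decomposition of loss $L$ for which
$\mat{A}^{(1)}\mat{A}^{(1)\intercal}$ is diagonal in the Hadamard basis. The
diagonal entries of this matrix in the standard basis are equal, so the first
row of $\mat{A}^{(1)}$ has squared norm at most $L/d$. The first mode-$1$ slice
of $\widehat{\tensor{X}}$ is therefore
$\mat{A}^{(2)}\mat{B}\mat{A}^{(3)\intercal}$ for some $\mat{B}$ with
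$\norm{\mat{B}}_\F\le L/\sqrt d$. The $(3j+1)$-th singular value of a product
of three matrices is at most the product of their $(j+1)$-th singular values.
Taking $j=m/4$, all singular values of this slice after the first $3m/4$ are at
most $8L^2/(\sqrt d\,m^{3/2})$.

If $L\le d^{1/4}t/4$, then this bound is at most $h/(2\sqrt m)$. The same slice
of $\tensor{X}$ has $m$ singular values equal to $h/\sqrt m$, so by Mirsky's
inequality the squared error is at least $h^2/16$. For large $h$ this exceeds
$d^{1/4}t/4$, a contradiction. Hence $L>d^{1/4}t/4\ge m^{1/6}\OPT/32$.

Finally, $\mat{X}_{(1)}\mat{X}_{(1)}^\intercal=h^2\mat{I}$. Multiply mode $1$
by a matrix close to $\mat{I}$ that has distinct eigenvalues and is diagonal in
the Hadamard basis. This makes the Hadamard basis the eigenbasis in the
statement. The restricted and unrestricted optima are continuous in
$\tensor{X}$, since locally they are minima of $L(\cP)$ over fixed compact
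sets. Their ratio therefore remains at least $m^{1/6}/33$.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:algorithm}}
\label{app:algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Scaling a matrix and doubling some of its eigenvalues both preserve grading.
All eigenvalues stay at least $\tau$ because $2(1-\eta)\ge1$. The loop is
entered only if $\norm{\mat{x}}_2^2>N$, so $L\ge N$ throughout by
Lemma~\ref{lem:reformulation}. For $k\ge\tau^N$,
\[
  1\le(1+k)\ln(1+1/k)\le1+\ln(1+1/k)\le2+N\ln(1/\tau).
\]
Together with \eqref{eqn:diagonal} and $\mu\ge1/32$, this gives
$L/32\le\Phi\le\Lambda L$.

\textbf{Doubling step.}
Use a basis that diagonalizes $\mat{P}^{(n)}$ and $\mat{\Pi}^{(n)}$. The step
doubles $k_{\mat{i}}$ if basis vector $i_n$ lies in the range of
$\mat{\Pi}^{(n)}$ and leaves it unchanged otherwise. We have
\[
  \ln\Big(1+\frac1k\Big)-\ln\Big(1+\frac1{2k}\Big)
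  =-\ln\Big(1-\frac1{2(1+k)}\Big)\ge\frac1{2(1+k)}.
\]
By \eqref{eqn:identities}, the potential decreases by at least
\[
  \tfrac12\tr(\mat{M}^{(n)}\mat{\Pi}^{(n)})-\mu\tr(\mat{P}^{(n)}\mat{\Pi}^{(n)})
  =\tfrac12\tr(\mat{C}^{(n)}\mat{\Pi}^{(n)})=\frac{\gamma_n}2>\frac{\eta L}{2N}.
\]

\textbf{Shrinking step.}
The bases are unchanged, and each $k=k_{\mat{i}}$ is replaced by some
$k'\ge(1-\eta)k$. Since
\[
  \ln\Big(1+\frac1{k'}\Big)-\ln\Big(1+\frac1k\Big)
  \le\ln\Big(1+\frac{\eta}{(1-\eta)(1+k)}\Big)\le\frac{\eta}{(1-\eta)(1+k)},
\]
the first term of $\Phi$ increases by at most $\eta F/(1-\eta)$. The chosen
matrix has trace at least $T/N$, so $T$ decreases by at least
$\eta T/N-\tau D$. Using $\mu=N/\alpha$, $\tau D=\eta^2/2$, and $L\ge N$, the
potential decreases by at least
\[
  \frac\eta\alpha\Big(T-\frac{\alpha F}{1-\eta}\Big)-\frac{N\eta^2}{2\alpha}
  >\frac{\eta^2L}{\alpha}-\frac{N\eta^2}{2\alpha}\ge\frac{\eta^2L}{2\alpha}.
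  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda=1$ and $\mat{P}_*^{(n)}=\mat{A}_*^{(n)}\mat{A}_*^{(n)\intercal}$.
Let $B=F(\cP_*)+(33/\varepsilon)T(\cP_*)$. By Lemma~\ref{lem:reformulation}, it
suffices to show that the output has loss at most $(1+\varepsilon)B$. If
$\norm{\mat{x}}_2^2\le N$, then the same lemma shows that zero is optimal, and
$\OPT\le B$ because $\varepsilon\le33$. Assume from now on that the loop is
entered.

\textbf{Running time.}
By Lemma~\ref{lem:progress}, each step multiplies $\Phi$ by at most
$1-\xi/\Lambda$. Initially $\Phi\le\Lambda(\kappa+1)$, and $\Phi\ge1/32$ at all
times. The number of steps is therefore at most
$(\Lambda/\xi)\ln(32\Lambda(\kappa+1))$. For $\varepsilon\le33$, both $\alpha$
and $\eta$ are $\Theta(\varepsilon)$. Hence $\xi=\Omega(\varepsilon/N)$ and
$\Lambda=O(N\varepsilon^{-1}\log D)$, so there are
$\tilde O(N^2/\varepsilon^2)$ iterations.

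We maintain the bases, the eigenvalues, and the entries $\tilde x_{\mat{i}}$.
Computing all $k_{\mat{i}}$, $F$, and $\tensor{Z}$ takes $O(IN)$ operations.
For each mode, forming $\mat{M}^{(n)}$, diagonalizing the blocks of
$\mat{C}^{(n)}$, and changing basis if needed take $O(II_n+I_n^3)$ operations.

\textbf{Approximation guarantee.}
Note that $32\mu/N=33/\varepsilon$. When the algorithm returns,
Theorem~\ref{thm:certificate} and the two failed tests give
\[
  F\le B+\eta L
  \qquad\text{and}\qquad
  T\le\frac{\alpha F}{1-\eta}+\eta L.
\]
Since $L=F+T$, the second inequality implies $(1-\eta)^2L\le(1+\alpha)F$.
Substituting the first inequality yields
\[
  \big(1-(3+\alpha)\eta\big)L\le(1+\alpha)B.
\]
Our choice of parameters ensures that
\[
  (3+\alpha)\eta\le3(1+\varepsilon)\eta
  \le\frac{\varepsilon}{33(1+\varepsilon)}=1-\frac{1+\alpha}{1+\varepsilon}.
\]
Therefore $L\le(1+\varepsilon)B$, and the output \eqref{eqn:output} has loss
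exactly $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Let $\mat{V}^{(n)}\in\R^{I_n\times R_n}$ contain the leading left singular
vectors of $\mat{X}_{(n)}$, and let
$\tensor{X}'=\tensor{X}\times_1\mat{V}^{(1)\intercal}\times_2\cdots
\times_N\mat{V}^{(N)\intercal}$. Run Algorithm~\ref{alg:main} on $\tensor{X}'$,
and multiply the $n$-th returned factor on the left by $\mat{V}^{(n)}$. This
preserves the penalty, and by the Pythagorean theorem it adds exactly $\Delta$
to the squared error.

Any competitor for $\tensor{X}$ gives a competitor for $\tensor{X}'$ with the
same core and with factors $\mat{V}^{(n)\intercal}\mat{A}_*^{(n)}$. No term in
\eqref{eqn:guarantee} increases under this map. Theorem~\ref{thm:main} now
gives the first claim and the running time. Finally, $\Delta$ is at most $N$
times the least squared error of any decomposition of shape $(R_1,\dots,R_N)$
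\citep[Property~10]{hosvd}; see also \citet[Theorem~2.2]{tight}. This gives the
ratio $N+34$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:implicit}]
A tensor train of bond dimension $r$ expresses entry $\mat{i}$ as a product of
$N$ matrices with sides at most $r$, where the $n$-th matrix depends only on
$i_n$. A tensor with $r$ nonzero entries has this form. Changing basis in a
mode preserves the bond dimension, and entrywise products multiply bond
dimensions. Inner products of tensor trains, and hence the Gram matrices of
their unfoldings, take polynomial time \citep{tt}.

Since $\Phi$ decreases, every eigenvalue of $\mat{P}^{(n)}$ stays in
$[\tau,\Lambda(\kappa+1)/\mu]$. Thus $p^{(n)}_a=c_n2^{h_n(a)}$ for integers
$0\le h_n(a)\le J$, where
$J=\lceil\log_2(\Lambda(\kappa+1)/(\mu\tau))\rceil$. Any function of
$k_{\mat{i}}$ is then a function of $\sum_nh_n(i_n)$. Carrying the partial sum
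along the bonds represents it as a tensor train of bond dimension $NJ+1$. In
the bases $\mat{U}^{(n)}$, both $\tensor{Z}$ and the core in \eqref{eqn:output}
therefore have bond dimension at most $r(NJ+1)$. The loop uses $\tensor{X}$
only through $F=\norm{\tensor{Z}}_\F^2$ and the matrices $\mat{M}^{(n)}$, which
proves the claim.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:hardness}}
\label{app:hardness}

\subsection{Fully Observed Tensors}

Let $\ind(\Gamma)$ be the size of a largest independent set in a graph
$\Gamma=(V,E)$. We use the following result of \citet{bk}. There is a constant
$\zeta>0$ such that it is NP-hard to estimate $\ind(\Gamma)$ within additive
error $\zeta|V|$ for graphs of maximum degree three. We may delete isolated
vertices.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a small constant $\beta_0>0$, let $N$ be sufficiently large in terms of
$\beta_0$, and put $\beta=\lfloor\beta_0N\rfloor/N\in[\beta_0/2,\beta_0]$. All
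constants hidden in $O(\cdot)$ below are absolute. Let $\rho=2^{-\beta}$ and
$\theta=1-\rho\in[\beta/2,\beta]$.

\textbf{Construction.}
Call the elements of $V\cup E$ \emph{items}, and let $m\le5|V|/2$ be their
number. The vertex--edge incidence graph is bipartite with maximum degree at
most three, so by K\H{o}nig's theorem it splits into three matchings. For each
matching, create $\beta N$ modes in which every matched pair of items shares an
index and every unmatched item has its own index. The other $(1-3\beta)N$ modes
are \emph{private}: every item has its own index. Let $i_n(s)$ be the index of
item $s$ in mode $n$. The tensor has entry $\sqrt{Nw_s}$ at
$(i_1(s),\dots,i_N(s))$ for each item $s$, and zeros elsewhere, where
\[
  w_e=1\quad(e\in E),\qquad
  w_v=\rho^{\deg v}-\theta\deg v+\theta^2\in(0,1)\quad(v\in V).
\]
For a set $S$ of items, let $d_S(s)\le3$ be the number of neighbors of $s$ in
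$S$ in the incidence graph. Define
\[
  c(S)=\sum_{s\in S}\rho^{d_S(s)}+\sum_{s\notin S}w_s.
\]
Adding an element of $E$ to $S$ never increases $c$, so some minimizer has the
form $E\cup U$ with $U\subseteq V$. Let $e(U)$ be the number of edges inside
$U$. Expanding $\rho=1-\theta$ and $\rho^2=1-2\theta+\theta^2$ in the terms for
edges gives $c(E\cup U)=\sum_sw_s+\theta^2(e(U)-|U|)$. Deleting one endpoint of
each edge inside $U$ shows that $\max_U(|U|-e(U))=\ind(\Gamma)$. Hence
\begin{equation}
\label{eqn:independent}
  \min_Sc(S)=\sum_sw_s-\theta^2\ind(\Gamma).
\end{equation}
We now show, using only $0\le w_s\le1$, that
\begin{equation}
\label{eqn:transfer}
  \big|\OPT/N-\min_Sc(S)\big|=O(\beta^3m).
\end{equation}

\textbf{Upper bound.}
Given $S$, define diagonal matrices $\mat{P}^{(n)}$ as follows. In a mode that
is not private, the weight of an index is the number of items of $S$ that use
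it. In a private mode, the weight of $s$ is $\rho^{d_S(s)/(1-3\beta)}$ if
$s\in S$ and zero otherwise. For $s\in S$, the product of its $N$ weights is
$2^{\beta Nd_S(s)}\rho^{Nd_S(s)}=1$. Now multiply all weights by $1+\beta^3$.
Then
\[
  \frac FN\le\sum_{s\notin S}w_s+m(1+\beta^3)^{-N},\qquad
  \frac TN=(1+\beta^3)\sum_{s\in S}\Big(3\beta+(1-3\beta)\rho^{d_S(s)/(1-3\beta)}\Big).
\]
With $z=\beta d_S(s)\ln2$, the summand for $s$ is
$1-z+z^2/(2-6\beta)+O(z^3)=\rho^{d_S(s)}+O(\beta^3)$. For large $N$, it follows
that $\OPT/N\le c(S)+O(\beta^3m)$.

\textbf{Lower bound.}
Let $\cP$ be optimal, so that $T(\cP)\le\OPT\le\norm{\mat{x}}_2^2\le Nm$. At
least half of the modes are private, so some private mode $n_0$ has
$\tr\mat{P}^{(n_0)}\le2m$. Let $\mat{\Pi}$ project onto the eigenvectors of
$\mat{P}^{(n_0)}$ with eigenvalue above $\sqrt N$. Its rank is at most
$2m/\sqrt N$. Obtain $\cP'$ from $\cP$ by replacing $\mat{P}^{(n_0)}$ with
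$\sqrt N\,\mat{I}$. Comparing terms in \eqref{eqn:diagonal} gives
\[
  F(\cP')\le F(\cP)+\norm{\tensor{X}\times_{n_0}\mat{\Pi}}_\F^2.
\]
There is a second private mode, so the rows of $\mat{X}_{(n_0)}$ are
orthogonal. Their squared norms are at most $N$, so the last term is at most
$2m\sqrt N$. The trace grows by at most $m\sqrt N$. Therefore
$L(\cP')\le\OPT+3m\sqrt N$.

Let $a_n(s)$ be the diagonal entry of the $n$-th matrix of $\cP'$ at index
$i_n(s)$. Let $g_s=(\prod_na_n(s))^{1/N}$ and $S=\{s:g_s\ge1-\beta^3\}$. The
matrix $(\mat{I}+\mat{P}'_\otimes)^{-1}$ is the identity in mode $n_0$ tensored
with a matrix on the other modes, so its entries between distinct items vanish.
Its diagonal entry at item $s$ is at least $1/(1+g_s^N)$, since
$(\mat{B}^{-1})_{jj}\ge1/b_{jj}$ for every positive definite $\mat{B}$. Thus
\[
  \frac{F(\cP')}N\ge\sum_s\frac{w_s}{1+g_s^N}\ge\sum_{s\notin S}w_s-m(1-\beta^3)^N.
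\]
To bound $T(\cP')$, divide each diagonal entry equally among the items of $S$
that use its index. An item $s\in S$ shares its index with one other item of
$S$ in exactly $\beta Nd_S(s)$ modes. Applying the AM--GM inequality to its $N$
shares gives
\[
  \frac{T(\cP')}N\ge\sum_{s\in S}g_s\,2^{-\beta d_S(s)}
  \ge\sum_{s\in S}\rho^{d_S(s)}-\beta^3m.
\]
Hence $\OPT/N\ge c(S)-m(\beta^3+(1-\beta^3)^N+3/\sqrt N)$, which proves
\eqref{eqn:transfer} for large $N$.

\textbf{Completing the reduction.}
For fixed $N$, the tensor has at most $m^N$ entries, and its nonzero entries
take at most four values that do not depend on $\Gamma$. Round these values
down to rationals so that each $w_s$ changes by at most $\beta^3$. Then
\eqref{eqn:transfer} still holds, and $\min_Sc(S)$ changes by at most
$\beta^3m$. Let $\delta=\beta_0^3$. Since $\OPT\le Nm$,
Equations~\eqref{eqn:independent} and \eqref{eqn:transfer} turn a
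$(1+\delta)$-approximation of $\OPT$ into an estimate of $\ind(\Gamma)$ with
additive error $O(\beta_0^3m/\theta^2)=O(\beta_0|V|)$. This is below $\zeta|V|$
if $\beta_0$ is small enough.
\end{proof}

\subsection{Tensors with Missing Entries}

We use the following theorem of \citet{hastad}. Consider a list of equations
$y_iy_jy_k=b$ over $\{\pm1\}$, each with three distinct variables. For every
$\delta>0$, it is NP-hard to distinguish \emph{yes} instances, where some
assignment satisfies at least a $1-\delta$ fraction of the equations, from
\emph{no} instances, where every assignment satisfies at most a $1/2+\delta$
fraction.

\begin{proof}[Proof of Theorem~\ref{thm:missing}]
Fix a ratio $C\ge1$, and let $\delta>0$ be sufficiently small in terms of $C$.

\textbf{Construction.}
Suppose there are $m$ equations and variable $i$ occurs $d_i$ times. Give this
variable its own set of $qd_i$ indices, for a total of $d=3mq$ indices. Draw
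$M=\lceil10d/\delta^2\rceil$ independent samples as follows. Choose a uniform
equation, a uniform ordering of its variables, and a uniform index from the set
of each variable. Observe the resulting entry of a $d\times d\times d$ tensor,
and let its value be the right-hand side of the equation.

Each coordinate of a sample is uniform on the $d$ indices. Two samples hit the
same entry with probability at most $q^{-3}$. For a suitable
$q=\Theta(m^2/\delta^4)$, all samples are therefore distinct with probability
at least $0.99$. Define
\[
  \phi(\mat{u},\mat{v},\mat{w})=\frac1M\sum_{(i,j,k)\in\Omega}x_{ijk}u_iv_jw_k.
\]
By Hoeffding's inequality, each of the following events fails with probability
at most $2e^{-5d}$:
\begin{enumerate}
\item For fixed sign vectors $\mat{u},\mat{v},\mat{w}$, the sample average
  $\phi(\mat{u},\mat{v},\mat{w})$ is within $\delta$ of its mean.
\item For a fixed mode and index set $H$, at most a $|H|/d+\delta$ fraction of
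  the samples have their index for that mode in $H$.
\end{enumerate}
There are $2^{3d}+3\cdot2^d$ such events. With probability at least $0.9$, all
of them hold and the samples are distinct. We assume this from now on. Choose a
rational $\lambda$ between $\delta Md^{-3/4}$ and $2\delta Md^{-3/4}$.

\textbf{Yes instances.}
Copy a good assignment onto the indices to get a sign vector $\mat{u}$ with
$\phi(\mat{u},\mat{u},\mat{u})\ge1-3\delta$. The tensor
$\mat{u}\otimes\mat{u}\otimes\mat{u}$ has squared error at most $6\delta M$ on
$\Omega$. It has a decomposition of shape $(1,1,1)$ in which the core and each
factor have squared norm $d^{3/4}$, and padding with zeros gives any other
shape. Hence the minimum loss is at most $14\delta M$.

\textbf{No instances.}
Let $f(\mat{y})$ be the average of $b\,y_iy_jy_k$ over the equations. It is odd
and multilinear, and it is at most $2\delta$ on sign vectors. Thus
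$|f(\mat{y})|\le2\delta$ whenever $\norm{\mat{y}}_\infty\le1$. Given sign
vectors $\mat{u},\mat{v},\mat{w}$, let
$\bar{\mat{u}},\bar{\mat{v}},\bar{\mat{w}}$ be their averages over the index
set of each variable. By polarization, the mean of
$\phi(\mat{u},\mat{v},\mat{w})$ is
\[
  \frac1{48}\sum_{s_1,s_2,s_3\in\{\pm1\}}s_1s_2s_3\,
  f(s_1\bar{\mat{u}}+s_2\bar{\mat{v}}+s_3\bar{\mat{w}}),
\]
which has absolute value at most $8\cdot27\cdot2\delta/48=9\delta$. Hence
$|\phi|\le10\delta$ on sign vectors, and by multilinearity on all vectors with
entries in $[-1,1]$.

We claim that any vectors $\mat{a}_i,\mat{b}_j,\mat{c}_k$ of norm at most one
satisfy
\begin{equation}
\label{eqn:grothendieck}
  \norm[\Big]{\frac1M\sum_{(i,j,k)\in\Omega}x_{ijk}\,
  \mat{a}_i\otimes\mat{b}_j\otimes\mat{c}_k}_\F\le10(\pi/2)^{3/2}\delta.
\end{equation}
Let $\mat{z},\mat{z}',\mat{z}''$ be independent standard Gaussian vectors. Put
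$u_i=\norm{\mat{a}_i}_2\operatorname{sign}\langle\mat{a}_i,\mat{z}\rangle$, so
that $\E[u_i\mat{z}]=\sqrt{2/\pi}\,\mat{a}_i$. Define $v_j$ and $w_k$ likewise
from $\mat{z}'$ and $\mat{z}''$. The tensor in \eqref{eqn:grothendieck} equals
$(\pi/2)^{3/2}\E[\phi(\mat{u},\mat{v},\mat{w})\,
\mat{z}\otimes\mat{z}'\otimes\mat{z}'']$. The entries of
$\mat{z}\otimes\mat{z}'\otimes\mat{z}''$ are orthonormal random variables, so
Bessel's inequality proves the claim.

Suppose that a decomposition of some shape has loss at most $14C\delta M$. Then
its core and factors each have squared norm at most $t=14Cd^{3/4}$. Call a row
of a factor \emph{heavy} if its squared norm exceeds $12t/d$. Each factor has
at most $d/12$ heavy rows. The set $\Omega'$ of observed entries that use no
heavy row therefore has size at least $(3/4-3\delta)M\ge M/2$. Replace the
heavy rows by zero, rescale the others, and apply \eqref{eqn:grothendieck}. By
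the Cauchy--Schwarz inequality,
\[
  \sum_{(i,j,k)\in\Omega'}x_{ijk}\widehat x_{ijk}
  \le\sqrt t\,(12t/d)^{3/2}\cdot10(\pi/2)^{3/2}\delta M=O(C^2\delta M).
\]
Since the observed values are $\pm1$, the squared error on $\Omega'$ is at
least $M/2-O(C^2\delta M)$. For small $\delta$ this exceeds $14C\delta M$, a
contradiction.

Thus the minimum loss is at most $14\delta M$ for yes instances and greater
than $14C\delta M$ for no instances. A $C$-approximation distinguishes the two
cases, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
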